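\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\tO}{\tilde O}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\eps}{\epsilon}

\title{Heaviest-Edge APSP, $\{-1,0,1\}$-APSP and the (min,max)-Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heaviest-edge APSP problem we are given a directed graph with real
weights of at least $-1$ and no negative cycles. Every distance is to be
estimated with additive error at most $\eps\max\{1,W\}$, where $W$ is the weight
of the heaviest edge on a shortest path between the two vertices. The problem
contains exact $\{-1,0,1\}$-APSP without negative cycles and
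$(1+\eps)$-approximate APSP with positive weights. Each of these was known to
reduce to the (min,max)-product.

We give a randomized reduction from heaviest-edge APSP to $\tO(1/\eps)$
(min,max)-products. With unit-cost arithmetic, its cost is independent of the
size of the weights, and for constant $\eps$ the two problems are equivalent.

We also show that a graph with real weights in $[-1,1]$ and no negative cycles
can be rounded, in randomized $\tO(n^\omega/\eps)$ time, to a graph with weights
in $\{-1,0,1\}$ and $\tO(n/\eps)$ vertices whose distances, after scaling, are
within $\eps$ of the original ones. For constant $\eps$, this lowers the time for
APSP with additive error $\eps$ on such graphs from Yuster's
$\tO(n^{(3+\omega)/2})$, currently $n^{2.625+o(1)}$, to $n^{2.4999+o(1)}$.
\end{abstract}

\section{Introduction}
Let $G=(V,E,w)$ be a directed graph with $V=\{v_1,\ldots,v_n\}$ and weighted
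adjacency matrix $A$. The \emph{all-pairs shortest paths} (APSP) problem asks
for the matrix $A^*$ whose entry $a^*_{ij}$ is the distance from $v_i$ to $v_j$.
Alman and Vassilevska Williams~\cite{AV26} recently gave the first truly
subcubic algorithm for APSP. Several special cases can be solved much faster, in
time governed by the matrix multiplication exponent $\omega\le 9/4$~\cite{Ope26}.
Three of them are relevant here.

\paragraph{Approximate positive APSP and the (min,max)-product.}
The \emph{(min,max)-product} of two $n\times n$ matrices $A$ and $B$ has entries
$c_{ij}=\min_k\max(a_{ik},b_{kj})$. Duan and Pettie~\cite{DP09} compute it in
$\tO(n^{(3+\omega)/2})$ time,\footnote{The notation $\tO$ hides factors
polylogarithmic in $n$, and never a dependence on the weights. As is customary,
$n^\omega$ stands for $n^{\omega+o(1)}$.} and Uzna\'nski~\cite{Uzn26b} obtained
an exponent strictly below $21/8$. Bringmann, K\"unnemann and
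W\k{e}grzycki~\cite{BKW19} proved that this product is equivalent to
$(1+\eps)$-approximate APSP with positive weights, when the running time may not
depend on the size of the weights.

\paragraph{$\{-1,0,1\}$-APSP.}
Exact APSP with weights in $\{-1,0,1\}$ was studied by Alon, Galil and
Margalit~\cite{AGM97} and by Zwick~\cite{Zwi02}. For unweighted directed graphs
the time is now $n^{2.4999+o(1)}$~\cite{AV26,Uzn26a}. Barr, Kopelowitz, Porat
and Roditty~\cite{BKPR19} reduced $\{-1,0,1\}$-APSP to the (min,max)-product by
repeatedly halving the distances and recovering their parities; see
also~\cite{LPV20} for unweighted graphs.

\paragraph{Additive error.}
Yuster~\cite{Yus12} showed that for real weights in $[-1,1]$ and constant
$\eps>0$, all distances can be estimated with additive error $\eps$ in randomized
$\tO(n^{(3+\omega)/2})$ time. Chan~\cite{Cha21} improved this for undirected
graphs with weights in $[0,1]$. We know of no improvement for directed graphs.

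\subsection{Our Results and Algorithmic Overview}
Barr et al.\ place the first two problems side by side, and conclude that both
can be solved at the cost of a (min,max)-product. Yet the reasons are different.
One reduction allows weights of any size, but its error is a fraction of the
whole path. The other makes no error and allows negative edges, but needs
parities. We ask whether these are two cases of a single reduction. The
following problem is a natural common generalization: its error is a fraction of
\emph{one edge}, however long the path is.

\begin{definition}[Heaviest-edge APSP]\label{def:problem}
The input is a directed graph with weights $w:E\to[-1,\infty)$ and no negative
cycles, and a number $\eps\in[1/n,1]$. For a path $P$ let
$\|P\|=\max\{1,\max_{e\in P}w(e)\}$. The output is a matrix $D$ such that
$d_{ij}\ge a^*_{ij}$ for all $i,j$, and
\[
 d_{ij}\le w(P)+\eps\|P\|\qquad\text{for every path $P$ from $v_i$ to $v_j$.}
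\]
\end{definition}

If the weights are in $\{-1,0,1\}$ and $\eps<1$, then
$a^*_{ij}=\lfloor d_{ij}\rfloor$. If the weights are positive, scale them so that
the smallest is $1$; then $d_{ij}\le(1+\eps)a^*_{ij}$ for $i\ne j$. For weights
in $[-1,1]$ we obtain Yuster's problem. Errors measured by the heaviest edge of a
path are familiar from undirected graphs~\cite{EGN22,RS25}.

Our first theorem, proved in Section~\ref{sec:reduction}, answers the question.

\begin{theorem}\label{thm:main}
If the (min,max)-product can be computed in $T_{MM}(n)\ge n^2$ time, then a
randomized algorithm with unit-cost arithmetic solves heaviest-edge APSP, with
high probability, in $\tO(T_{MM}(n)/\eps)$ time.
\end{theorem}

The (min,max)-product reduces to approximate positive APSP~\cite{BKW19}. So for
constant $\eps$ it is equivalent to heaviest-edge APSP, up to polylogarithmic
factors. Unlike the reduction of~\cite{BKPR19}, ours is randomized and excludes
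negative cycles.

\paragraph{Rounding real weights to $\{-1,0,1\}$.}
The reduction from the (min,max)-product in~\cite{BKW19} uses exponentially large
weights. Without such weights, heaviest-edge APSP collapses to its other special
case. In Section~\ref{sec:rounding} we prove the following.

\begin{theorem}\label{thm:rounding}
Let $G$ be a directed graph with real weights in $[-1,1]$ and no negative cycles.
Let $\eps\in[1/n,1]$ and $M=\lceil4/\eps\rceil$. A randomized algorithm
constructs, in $\tO(n^\omega/\eps)$ time, a directed graph $H$ with weights in
$\{-1,0,1\}$, no negative cycles, and $\tO(n/\eps)$ vertices that include $V$.
With high probability, for all $i,j$,
\[
 a^*_{ij}\le \operatorname{dist}_H(v_i,v_j)/M\le a^*_{ij}+\eps .
\]
\end{theorem}

\begin{corollary}\label{cor:bounded}
For constant $\eps>0$ and real weights in $[-1,n^{O(1)}]$, heaviest-edge APSP
reduces in randomized $\tO(n^\omega)$ time to $O(\log n)$ instances of
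$\{-1,0,1\}$-APSP with $\tO(n)$ vertices. It can be solved with high probability
in $n^{2.4999+o(1)}$ time.
\end{corollary}

In particular, the exponent for Yuster's problem drops from $2.625$ to $2.4999$.
Any further improvement would also improve exact APSP in unweighted directed
graphs, which is a special case.

\paragraph{Overview.}
Rounding errors double with every (min,+)-squaring. To end with error $\eps$ on a
path of $h$ edges, it seems that the first squaring must already have precision
$\eps/h$. This costs $hn^\omega$ time, and balancing it against the $n^3/h$ cost
of treating longer paths by sampling gives the exponent $(3+\omega)/2$.

We use high precision only where it is cheap. We place the vertices on a line, at
random, so that every shortest path travels an expected total of $O(n\log^2n)$
positions. Such a path has only $\tO(n/b)$ disjoint pieces that travel $b$
positions each, so each of these pieces may be rounded with error about
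$\eps b/n$. Pieces with small $b$ need high precision, but they lie in short
intervals of the line, and so involve only small matrices.

The ordering is built from known ingredients: the light in-balls and out-balls of
Bernstein, Nanongkai and Wulff-Nilsen~\cite{BNW22}, and the random order of
centers of C\u{a}linescu, Karloff and Rabani~\cite{CKR01}. Their decompositions
cut a path in proportion to its weight, whereas we need a balanced cut that
shortest paths of every weight seldom cross. The squaring procedure adds variable
precision to Zwick's bridging sets~\cite{Zwi02} and to their nested version by
Yuster and Zwick~\cite{YZ05}.

\section{Preliminaries}

\paragraph{Conventions.}
We charge unit time for arithmetic and comparisons on reals, for
$\lfloor x\rfloor$ and $\lfloor\log x\rfloor$, and for drawing a uniform number
from $[0,1]$. We write $\log$ for $\log_2$ and $[n]$ for $\{1,\ldots,n\}$. High
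probability means $1-n^{-C}$ for any fixed $C$, and may also refer to the running
time. The \emph{hops} of a path are its edges. By adding isolated vertices we
assume that $n\ge4$ is a power of two. We use three known results.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite{AGM97,Zwi02}} The (min,+)-product of two $m\times m$
matrices with entries in $\{0,1,\ldots,K,\infty\}$, where $m,K\le n^{O(1)}$, can
be computed in $\tO(Km^\omega)$ time.
\item[(b)] \textup{\cite{Zwi02}} In a directed graph with positive integer weights
at most $n^{O(1)}$, a matrix $\tilde A$ with $A^*\le\tilde A\le2A^*$ can be
computed in $\tO(n^\omega)$ time.
\item[(c)] \textup{\cite{BNW22}} In a directed graph with integer weights of
absolute value $n^{O(1)}$ and no negative cycles, the distances from one source
can be computed in $\tO(n^2)$ time with high probability.
\end{enumerate}
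\end{lemma}

\paragraph{From sums to maxima.}
The idea of approximating a sum by a minimum of maxima is due to~\cite{BKW19}.
The following elementary form suffices for us.

\begin{lemma}\label{lem:cover}
Let $\delta\in(0,1]$, $q=\lceil1/\delta\rceil+1$, and $\lambda_p=(p-\frac12)/q$
for $p\in[q]$. For all $x,y\in[0,\infty]$,
\[
 x+y\le\min_{p\in[q]}\max\Big(\frac{x}{\lambda_p},\frac{y}{1-\lambda_p}\Big)
 \le(1+\delta)(x+y).
\]
\end{lemma}
\begin{proof}
We may assume $0<x+y<\infty$. The left inequality holds because $x+y$ is a convex
combination of $x/\lambda_p$ and $y/(1-\lambda_p)$. For the right one, let
$z=(1+\delta)(x+y)$. The interval $[x/z,\,1-y/z]\subseteq[0,1]$ has length
$\delta/(1+\delta)\ge1/q$, so it contains some $\lambda_p$. For this $p$ both
fractions are at most $z$.
\end{proof}

\paragraph{Potentials.}
Let $G$ and $\eps$ be as in Definition~\ref{def:problem}. Put
$\gamma=1/\lceil16n/\eps\rceil$ and $w'(e)=\gamma(\lceil w(e)/\gamma\rceil+1)$.
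Then $w+\gamma\le w'\le w+2\gamma$. So every cycle has positive weight under
$w'$, and
\begin{equation}\label{eq:round}
 w'(P)\le w(P)+\eps/8\qquad\text{for every simple path $P$.}
\end{equation}
The next lemma is Johnson's reweighting~\cite{Joh77}.

\begin{lemma}\label{lem:potential}
In $\tO(n^2)$ time we can find $\phi:V\to[-n,0]$, whose values are multiples of
$\gamma$, such that $w'(u,v)+\phi(u)-\phi(v)\ge\gamma$ for every edge $(u,v)$.
\end{lemma}
\begin{proof}
Keep the edges with $w'(e)-\gamma\le n$, and give them the weights $w'(e)-\gamma$.
These are multiples of $\gamma$ in $[-1,n]$, and there is no negative cycle since
$w'-\gamma\ge w$. Add a source with a zero edge to every vertex, and let $\phi$ be
the distance from it, computed by Lemma~\ref{lem:known}(c). The kept edges satisfy
the claim by the triangle inequality. Every other edge has
$w'(u,v)-\gamma>n\ge\phi(v)-\phi(u)$.
\end{proof}

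For any weights $w''\ge w'$, the \emph{reduced weights}
$w''(u,v)+\phi(u)-\phi(v)$ are therefore positive, and have the same shortest
paths as $w''$. We use reduced weights only to order the vertices.

\section{Reducing Heaviest-Edge APSP to the (min,max)-Product}
\label{sec:reduction}

\subsection{Orderings with Small Span}

\begin{definition}[Span]
Given a bijection $\pi:V\to[n]$, the \emph{span} of a path $P$ is
$\sigma(P)=\sum_{(x,y)\in P}|\pi(x)-\pi(y)|$.
\end{definition}

\begin{lemma}\label{lem:order}
There is a constant $c\ge1$ with the following property. Given a directed graph
with positive weights and a matrix $\tilde A$ with $A^*\le\tilde A\le2A^*$, we can
sample in $\tO(n^2)$ time a bijection $\pi$ such that every shortest path $P$ has
$\mathbb E[\sigma(P)]\le cn\log^2n$.
\end{lemma}

Replace the infinite entries of $A^*$ and $\tilde A$ by one number that exceeds
all finite entries of $\tilde A$. Denote the resulting functions on pairs of
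vertices by $\Delta$ and $\tD$. Then $\Delta$ satisfies the triangle inequality,
it is positive on distinct vertices, and $\Delta\le\tD\le2\Delta$. Call a sequence
$x_1,x_2,\ldots$ of vertices \emph{straight} if
$\sum_{t=a}^{b-1}\Delta(x_t,x_{t+1})=\Delta(x_a,x_b)$ for all $a<b$. Every
subsequence of a shortest path is straight. A step $(x_t,x_{t+1})$ \emph{crosses}
a set if exactly one of its ends is in the set.

\begin{lemma}\label{lem:cut}
Let $U\subseteq V$ have $m\ge2$ vertices. In $O(m^2\log m)$ time we can sample
$U_1\subset U$ with $m/8\le|U_1|\le7m/8$ such that every straight sequence in $U$
crosses $U_1$ an expected $O(\log m)$ times.
\end{lemma}
\begin{proof}
All vertices in this proof belong to $U$. Let $\rho$ be the distance function of
the complete directed graph on $U$ with weights $\tD$. Then
$\Delta\le\rho\le\tD\le2\Delta\le2\rho$.

\paragraph{The core.}
Let $r$ be the least number for which some vertex $z$ has more than $m/2$ vertices
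$y$ with $\tD(z,y)\le r$ and $\tD(y,z)\le r$. Fix such a $z$. Since $m\ge2$, we
have $r>0$. Draw $R$ uniformly from $[r,2r]$, and let
\[
 Z^+=\{y:\rho(z,y)\le R\},\qquad Z^-=\{y:\rho(y,z)\le R\},\qquad Z=Z^+\cap Z^- .
\]
Then $|Z|>m/2$.

\paragraph{Light vertices.}
Call $x$ \emph{out-light} if at most $m/2$ vertices $y$ have $\tD(x,y)\le r/5$.
Define \emph{in-light} in the same way with $\tD(y,x)$. If $x$ and $x'$ are of
neither kind, then some $y$ has both $\tD(x,y)\le r/5$ and $\tD(y,x')\le r/5$, and
so $\tD(x,x')\le2\Delta(x,x')\le4r/5$. By the minimality of $r$, at most $m/2$
vertices are of neither kind. Hence one kind has at least $m/4$ vertices.
Reversing all distances and sequences exchanges the two kinds, so we may assume
that at least $m/4$ vertices are out-light.

Independently draw a uniform $R'\in[0,r/10]$ and a uniform order of the out-light
vertices. The \emph{ball} of an out-light vertex $u$ is $\{y:\rho(u,y)\le R'\}$.
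It contains $u$, and it has at most $m/2$ vertices because $\tD\le2\rho$. Take the
shortest prefix of the order whose balls cover at least $m/4$ vertices, and let
$B$ be the union of these balls. Then $m/4\le|B|<3m/4$.

We output $U_1=Z$ if $|Z|\le7m/8$, and $U_1=Z\cap B$ otherwise. In both cases
$m/8\le|U_1|\le7m/8$.

\paragraph{Crossings.}
The set $K=\{y:\rho(z,y)\le2r,\ \rho(y,z)\le2r\}$ is not random, and it contains
$U_1$. A straight sequence that avoids $K$ never crosses $U_1$. Otherwise let
$x_a$ and $x_b$ be its first and last vertices in $K$. At most two steps outside
the segment $x_a,\ldots,x_b$ cross $U_1$, and the segment is short:
\begin{equation}\label{eq:short}
 \sum_{t=a}^{b-1}\rho(x_t,x_{t+1})\le2\Delta(x_a,x_b)
 \le2\big(\rho(x_a,z)+\rho(z,x_b)\big)\le8r .
\end{equation}

Consider a step $(x,y)$ of the segment, and let $\ell=\rho(x,y)$. If it leaves
$Z^+$, then $\rho(z,x)\le R<\rho(z,x)+\ell$. If it enters $Z^-$, then
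$\rho(y,z)\le R<\rho(y,z)+\ell$. Each event has probability at most $\ell/r$.

Suppose the step leaves $B$, and let $u$ be the first vertex in the order whose
ball contains $x$. This ball is part of $B$, so it misses $y$, and therefore
$\rho(u,x)\le R'<\rho(u,x)+\ell$. Moreover, $u$ is a \emph{record}:
$\rho(u,x)<\rho(u',x)$ for every earlier $u'$. The $t$-th vertex of the order is a
record with probability at most $1/t$, and the records do not depend on $R'$. So
the step leaves $B$ with probability at most $10(1+\ln m)\ell/r$.

Along the segment, the numbers of entries to a set and exits from it differ by at
most one. By~\eqref{eq:short}, the segment thus crosses each of $Z^+$, $Z^-$ and
$B$ an expected $O(\log m)$ times. A step that crosses $U_1$ crosses one of these
three sets.

\paragraph{Time cost.}
We read $r$, $z$ and the light vertices from $\tD$, and find $Z$ by two runs of
Dijkstra's algorithm. One run from several sources finds the union of the balls of
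a given prefix, so a binary search finds $B$ in $O(m^2\log m)$ time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Starting from $U=V$, apply Lemma~\ref{lem:cut}, place $U_1$ before
$U\setminus U_1$, and order both parts recursively with fresh randomness. The
recursion has $O(\log n)$ levels, and the sets on one level are disjoint. Hence
the time is $\tO(n^2)$.

If the ends of an edge $(x,y)$ of $P$ are separated when $U$ is split, then
$|\pi(x)-\pi(y)|<|U|$. Also, $(x,y)$ is a crossing step of the straight sequence
formed by the vertices of $P$ in $U$. Conditioned on the previous levels, the set
$U$ therefore contributes $O(|U|\log n)$ to $\mathbb E[\sigma(P)]$. Each level
contributes $O(n\log n)$.
\end{proof}

\subsection{Squaring with Variable Precision}\label{sec:squaring}
In this subsection $w$ is any weight function with values at least $-1$ and no
negative cycles. Given $\pi$, we identify each vertex with its position in $[n]$.

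\paragraph{Samples and windows.}
Let $h_0=1$ and $h_s=\lceil3h_{s-1}/2\rceil$. Let $L=O(\log n)$ be the first index
with $h_L\ge n$, and put
\[
 \eta=\frac{\eps}{32cL\log^2n}.
\]
Every vertex $k$ draws an independent uniform $\xi_k\in[0,1]$, and we let
$S_s=\{k:\xi_k\le12\ln n/h_s\}$. Thus $V=S_0\supseteq S_1\supseteq\cdots\supseteq S_L$.

The \emph{widths} of stage $s\in[L]$ are the powers of two $b$ with
$h_s/2\le b\le n$. The \emph{$b$-windows} are the sets
$\{tb+1,\ldots,(t+2)b\}\cap[n]$ for $0\le t<n/b$. Any set of positions that differ
pairwise by at most $b$ lies in a $b$-window. For stage $s$ and width $b$ we write
\[
 \kappa=\frac{48\,b\ln n}{h_s},\qquad \delta=\frac{\eta b}{12nh_s}.
\]

The samples are \emph{sparse} if, for every stage $s$ and each of its widths $b$,
every $b$-window has at most $\kappa$ vertices of $S_s$. They \emph{bridge} a
simple path $P$ if, for every $s\in[L]$, each subpath with more than $h_{s-1}$ and
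at most $h_s$ hops can be cut at a vertex of $S_s$ into two parts with at most
$h_{s-1}$ hops each. The standard proof of the next lemma is in
Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
For a fixed $\pi$ and a fixed simple path $P$, with probability at least $3/4$ the
samples are sparse and bridge $P$.
\end{lemma}

\paragraph{The procedure.}
Algorithm~\ref{alg:square} has two modes. In \emph{full mode} every pair is
\emph{active} in every stage. In \emph{hub mode} a pair $(i,j)$ is active in stage
$s$ if $i\in S_s$ or $j\in S_s$. We regard the initialization as stage $0$.

\begin{algorithm}[t]
\caption{\texttt{Windowed-Squaring}$(A,\pi)$}\label{alg:square}
\begin{algorithmic}[1]
\STATE Draw $S_0,\ldots,S_L$. If they are not sparse, stop without output.
\STATE $D\gets A$, with zeros on the diagonal
\FOR{$s=1,\ldots,L$}
 \STATE $x_{ij}\gets\max(d_{ij},-h_s)+h_s$ for all $i,j$
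 \FOR{every width $b$ of stage $s$ and every $b$-window $U$}
  \STATE For all active $(i,j)\in U\times U$, compute an estimate
   $y_{ij}\ge\min_{k\in S_s\cap U}(x_{ik}+x_{kj})$.\label{line:product}
  \STATE $d_{ij}\gets\min(d_{ij},\,y_{ij}-2h_s)$ for these pairs
 \ENDFOR
\ENDFOR
\RETURN $D$
\end{algorithmic}
\end{algorithm}

Since $x_{ik}+x_{kj}-2h_s\ge d_{ik}+d_{kj}$, induction shows that $D\ge A^*$ at all
times. For $\Gamma\ge1$, we call Line~\ref{line:product} \emph{$\Gamma$-accurate}
if
\begin{equation}\label{eq:accurate}
 y_{ij}\le x_{ik}+x_{kj}+6\delta h_s\Gamma
 \qquad\text{for every $k\in S_s\cap U$ with $x_{ik},x_{kj}\le3h_s\Gamma$.}
\end{equation}

\begin{lemma}\label{lem:error}
Let $P$ be a simple path whose edges have weight at most $\Gamma$. Suppose that
Line~\ref{line:product} is $\Gamma$-accurate, and that the samples are sparse and
bridge $P$. Let $Q$ be a subpath of $P$ from $i$ to $j$ with at most $h_s$ hops,
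where $(i,j)$ is active in stage $s$. Then after stage $s$,
\[
 d_{ij}\le w(Q)+s\eta\Gamma\sigma(Q)/n .
\]
\end{lemma}
\begin{proof}
We use induction on $s$. For $s=0$ the claim holds by the initialization. Let
$s\ge1$ and $h=h_s$. A pair that is active in stage $s$ is also active in stage
$s-1$, and entries of $D$ never increase. So we may assume that $Q$ has more than
$h_{s-1}$ hops.

Cut $Q$ at $k\in S_s$ into $Q_1$ and $Q_2$, with at most $h_{s-1}$ hops each. Let
$\beta_t=w(Q_t)+(s-1)\eta\Gamma\sigma(Q_t)/n$ for $t=1,2$. The pairs $(i,k)$ and
$(k,j)$ are active in stage $s-1$, so $d_{ik}\le\beta_1$ and $d_{kj}\le\beta_2$
when stage $s$ begins. We have $-h\le w(Q_t)\le h\Gamma$, $\sigma(Q_t)\le hn$ and
$L\eta\le1$. Hence $-h\le\beta_t\le2h\Gamma$, and
\[
 x_{ik}\le\beta_1+h\le3h\Gamma,\qquad x_{kj}\le\beta_2+h\le3h\Gamma .
\]

Let $b$ be the least power of two with $b\ge\min(\sigma(Q),n)$. Then $b\le n$ and
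$b<2\sigma(Q)$. Also, $b$ is at least the number of hops of $Q$, which exceeds
$h_{s-1}\ge h/2$. So $b$ is a width of stage $s$. Any two positions on $Q$ differ
by at most $b$, so some $b$-window contains $i$, $k$ and $j$.
By~\eqref{eq:accurate}, after this window is processed,
\[
 d_{ij}\le\beta_1+\beta_2+\frac{\eta\Gamma b}{2n}
 \le w(Q)+\frac{(s-1)\eta\Gamma\sigma(Q)}{n}+\frac{\eta\Gamma\sigma(Q)}{n}.
 \qedhere
\]
\end{proof}

A \emph{trial} samples $\pi$ by applying Lemma~\ref{lem:order} to positive reduced
weights, and then runs Algorithm~\ref{alg:square} on the unreduced weights. The
trial is \emph{good} for a shortest path $P$ if $\sigma(P)\le4cn\log^2n$, and the
samples are sparse and bridge $P$. By Markov's inequality and
Lemma~\ref{lem:sample}, this has probability at least $(3/4)^2>1/2$. In a good
trial,
\begin{equation}\label{eq:good}
 L\eta\Gamma\sigma(P)/n\le\eps\Gamma/8 .
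\end{equation}

\begin{lemma}\label{lem:full}
Full mode can be implemented in $\tO(T_{MM}(n)/\eps)$ time so that
Line~\ref{line:product} is $\Gamma$-accurate for all $\Gamma\ge1$ simultaneously.
\end{lemma}
\begin{proof}
Fix $s$ and $b$, and take $q$ and $\lambda_p$ from Lemma~\ref{lem:cover}. Let
$k(U,t)$ be the $t$-th vertex of $S_s\cap U$. We treat all $b$-windows with one
rectangular (min,max)-product. Its outer indices are the pairs $(U,i)$ with
$i\in U$, and its inner indices are the pairs $(t,p)$ with $t\le\kappa$ and
$p\in[q]$. The two matrices have entries
\[
 f_{(U,i),(t,p)}=\frac{x_{i,k(U,t)}}{\lambda_p},\qquad
 f'_{(t,p),(U,j)}=\frac{x_{k(U,t),j}}{1-\lambda_p},
\]
where an entry is $\infty$ if $k(U,t)$ does not exist. (A large number can stand
for $\infty$.) For the window $U$, let $y_{ij}$ be the entry of the product in row
$(U,i)$ and column $(U,j)$. By Lemma~\ref{lem:cover}, it lies between
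$\min_{k\in S_s\cap U}(x_{ik}+x_{kj})$ and $1+\delta$ times this minimum. This
implies~\eqref{eq:accurate} for every $\Gamma$.

The outer dimension is at most $2n$, and the inner dimension is at most
$\kappa q=O(n\log n/\eta)$. So the product splits into $O(\log n/\eta)$ products of
$n\times n$ matrices. There are $O(\log^2n)$ choices of $s$ and $b$.
\end{proof}

\subsection{The Reduction Algorithm}
One difficulty remains. Lemma~\ref{lem:order} controls only shortest paths under
the rounded weights, and these may have much heavier edges than the path $P$ in
Definition~\ref{def:problem}. We prevent this by opening gaps in the range of the
weights.

Let $g=\lceil\log(128n^2/\eps)\rceil=O(\log n)$. For $0\le t<g$, the
\emph{$t$-thresholds} are $2^t,2^{t+g},2^{t+2g},\ldots$. Define
\[
 w_t(e)=\begin{cases}
 4n\theta, & \text{if $\theta<w'(e)<4n\theta$ for a $t$-threshold $\theta$,}\\
 w'(e), & \text{otherwise.}
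 \end{cases}
\]
Since $2^g>4n$, at most one threshold applies to an edge, and it can be found in
constant time. Since $w_t\ge w'$, all shortest paths under $w_t$ are simple.

\begin{lemma}\label{lem:gap}
For every simple path $P$ there are $t$ and $\Gamma\in[1,4\|P\|]$ with the
following property. If $P'$ is a shortest path under $w_t$ with the same ends as
$P$, then every edge of $P'$ has $w_t(e)\le\Gamma$, and
$w_t(P')\le w(P)+\eps\|P\|/4$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the least power of two with $\Gamma\ge2\|P\|$, and choose $t$ so
that $\Gamma$ is a $t$-threshold. Every edge of $P$ has $w'(e)\le\Gamma$. So such
an edge can be raised only by a threshold $\theta\le\Gamma/2^g$. In that case its
old weight is positive, and its new weight is at most
$4n\Gamma/2^g\le\eps\|P\|/(8n)$. Together with~\eqref{eq:round}, this gives
$w_t(P')\le w_t(P)\le w(P)+\eps\|P\|/4$. It also gives $w_t(P)\le n\Gamma$.

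No value of $w_t$ lies strictly between $\Gamma$ and $4n\Gamma$. If $P'$ had an
edge heavier than $\Gamma$, then $w_t(P')\ge4n\Gamma-n>n\Gamma\ge w_t(P)$, a
contradiction.
\end{proof}

We now prove Theorem~\ref{thm:main}. The algorithm computes $\phi$ by
Lemma~\ref{lem:potential}, and then does the following for each $t$. It first
approximates the distances under the reduced weights of $w_t$. For this it squares
their adjacency matrix, with zero diagonal, $\log n$ times, using
Lemma~\ref{lem:cover} with accuracy $1/(2\log n)$. The resulting factor is at most
$\sqrt e<2$, as Lemma~\ref{lem:order} requires. It then performs $O(\log n)$
independent trials on $w_t$ in full mode. The output is the entrywise minimum of
all returned matrices, indexed by the original vertex names, with zeros on the
diagonal.

\paragraph{Correctness.}
Since $w_t\ge w$, no estimate is below the distance in $G$. Fix distinct vertices
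$v_i,v_j$ with $a^*_{ij}<\infty$. Removing a cycle from a path increases neither
$w(P)$ nor $\|P\|$, so the minimum of $w(P)+\eps\|P\|$ over paths from $v_i$ to
$v_j$ is attained by a simple path $P$. Take $t$, $\Gamma$ and $P'$ from
Lemma~\ref{lem:gap}. With high probability some trial on $w_t$ is good for $P'$.
By Lemma~\ref{lem:error} with $s=L$ and by~\eqref{eq:good}, its estimate for the
pair is at most
\[
 w_t(P')+\eps\Gamma/8\le w(P)+\eps\|P\|/4+\eps\|P\|/2 .
\]
A union bound over the pairs completes the argument.

\paragraph{Time cost.}
For each of the $O(\log n)$ values of $t$, the approximate distances cost
$O(\log^2n)$ (min,max)-products. Each of the $O(\log^2n)$ trials costs
$\tO(T_{MM}(n)/\eps)$ time by Lemmas~\ref{lem:order} and~\ref{lem:full}. This
proves Theorem~\ref{thm:main}.

\section{Rounding Real Weights to $\{-1,0,1\}$}\label{sec:rounding}
In this section we prove Theorem~\ref{thm:rounding}. The weights $w$ are now in
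$[-1,1]$, so the weights $w'$ are in $[-1,2]$, and only $\Gamma=2$ is needed. In
hub mode, ordinary matrix multiplication can then replace the (min,max)-product.

\begin{lemma}\label{lem:hub}
Hub mode can be implemented in $\tO(n^\omega/\eps)$ time so that
Line~\ref{line:product} is $2$-accurate.
\end{lemma}
\begin{proof}
Fix $s$ and $b$, and let $h=h_s$. In a copy of $X$, replace the entries above $6h$
by $\infty$, and round the others up to multiples of $6\delta h$. Compute the
minima in Line~\ref{line:product} exactly for the rounded entries. A sum of two
retained entries grows by at most $12\delta h$, which is~\eqref{eq:accurate} for
$\Gamma=2$.

The active pairs of one window require two (min,+)-products, of dimensions at most
$\kappa\times\kappa\times2b$ and $2b\times\kappa\times\kappa$. After scaling, the
finite entries are integers between $0$ and $\lceil1/\delta\rceil$. These products
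split into $O(1+b/\kappa)=O(h)$ square products of side
$\lceil\kappa\rceil=\tO(b/h)$. By Lemma~\ref{lem:known}(a), the $n/b$ windows
together cost
\[
 \tO\Big(\frac nb\cdot h\cdot\Big(\frac bh\Big)^{\omega}\cdot\frac{nh}{\eta b}\Big)
 =\tO\Big(\frac{n^2}{\eta}\Big(\frac bh\Big)^{\omega-2}\Big)
 \le\tO\Big(\frac{n^\omega}{\eps}\Big).
\]
There are $O(\log^2n)$ choices of $s$ and $b$.
\end{proof}

\paragraph{The construction.}
The reduced weights of $w'$, divided by $\gamma$, are positive integers bounded by
$n^{O(1)}$. So Lemma~\ref{lem:known}(b) supplies the matrix needed by
Lemma~\ref{lem:order}. We perform $O(\log n)$ independent trials on $w'$ in hub
mode, and encode their estimates as positions along paths. This gadget is adapted
from Chan, Vassilevska Williams and Xu~\cite{CVX21}.

The graph $H$ starts with the vertex set $V$ and no edges. Consider a trial that
returns a matrix $D$, which we index by the original vertex names. For each
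$0\le s\le L$ let $h=h_s$ and $x_{ij}=\max(d_{ij},-h)+h$. For each $v_k\in S_s$ add
a \emph{hub path}: a directed path on new vertices numbered $0,1,\ldots,14hM$. Its
first $6hM$ edges have weight $1$, the next $2hM$ have weight $-1$, and the last
$6hM$ have weight $1$. Then add edges of weight $0$
\begin{itemize}
\item from $v_i$ to vertex $6hM-\lceil Mx_{ik}\rceil$, whenever $x_{ik}\le6h$, and
\item from vertex $8hM+\lceil Mx_{kj}\rceil$ to $v_j$, whenever $x_{kj}\le6h$.
\end{itemize}
A \emph{passage} from $v_i$ through this hub path to $v_j$ has weight
\begin{equation}\label{eq:passage}
 \lceil Mx_{ik}\rceil+\lceil Mx_{kj}\rceil-2hM .
\end{equation}

\paragraph{Correctness.}
The weight~\eqref{eq:passage} is at least $M(d_{ik}+d_{kj})\ge Ma^*_{ij}$. Every
cycle of $H$, and every walk between vertices of $V$, is a concatenation of
passages. So $H$ has no negative cycles, and
$\operatorname{dist}_H(v_i,v_j)\ge Ma^*_{ij}$.

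For the upper bound, let $i\ne j$ and let $P$ be a shortest path from $v_i$ to
$v_j$ under $w'$. By~\eqref{eq:round}, $w'(P)\le a^*_{ij}+\eps/8$. With high
probability some trial is good for $P$. In this trial there are $s$ and
$v_k\in S_s$ such that $v_k$ cuts $P$ into parts $Q_1,Q_2$ with at most $h=h_s$
hops each. Indeed, if $P$ is a single edge we take $s=0$ and $k=i$, and otherwise
we use the fact that the samples bridge $P$.

Let $\beta_t=w'(Q_t)+2L\eta\sigma(Q_t)/n$, so that $-h\le\beta_t\le4h$. By
Lemma~\ref{lem:error}, $d_{ik}\le\beta_1$ and $d_{kj}\le\beta_2$. Hence
$x_{ik}\le\beta_1+h\le6h$ and $x_{kj}\le\beta_2+h\le6h$, and the passage through
this hub path exists. By~\eqref{eq:good} and~\eqref{eq:passage}, its weight divided
by $M$ is at most
\[
 \beta_1+\beta_2+\frac2M\le w'(P)+\frac\eps4+\frac\eps2\le a^*_{ij}+\eps .
\]
A union bound over the pairs completes the argument.

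\paragraph{Size and time cost.}
Sparseness with $b=n$ gives $|S_s|=O(n\log n/h_s)$, which also holds for $s=0$. So
one stage of one trial adds $O(Mn\log n)$ vertices, and $H$ has
$O(n\log^3n/\eps)$ vertices and $\tO(n^2)$ edges. The trials cost
$\tO(n^\omega/\eps)$ time by Lemma~\ref{lem:hub}. This proves
Theorem~\ref{thm:rounding}. Corollary~\ref{cor:bounded} is derived in
Appendix~\ref{app:time}.

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
\begin{proof}
A $b$-window contains an expected at most $\kappa/2$ vertices of $S_s$, and
$\kappa/2\ge12\ln n$ because $b\ge h_s/2$. By the Chernoff bound, it contains more
than $\kappa$ of them with probability at most $e^{-\kappa/6}\le n^{-4}$. There are
$L\le n$ stages, each with at most $2n$ windows. So the samples fail to be sparse
with probability at most $2/n^2$.

Consider a subpath with $\ell$ hops, where $h_{s-1}<\ell\le h_s$. We may cut it
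after $a$ hops for any $a$ with $\ell-h_{s-1}\le a\le h_{s-1}$. The number of
choices is at least
\[
 2h_{s-1}-h_s+1=\lfloor h_{s-1}/2\rfloor+1\ge h_s/3,
\]
and they give distinct vertices since $P$ is simple. The set $S_s$ misses all of
them with probability at most $e^{-4\ln n}=n^{-4}$. There are at most $n^2$
subpaths. The total failure probability is at most $3/n^2\le1/4$.
\end{proof}

\section{Proof and Time Cost of Corollary~\ref{cor:bounded}}\label{app:time}
Suppose all weights are at most $W$, where $1\le W\le n^{O(1)}$. For each
$0\le t\le\lceil\log W\rceil$, delete the edges heavier than $2^t$ and divide the
remaining weights by $2^t$. Apply Theorem~\ref{thm:rounding} with error $\eps/2$,
solve APSP on $H$, and scale the answers back. Output the entrywise minimum. No
estimate is below the true distance. For a path $P$, the least $t$ with
$2^t\ge\|P\|$ yields an estimate of at most $w(P)+\eps2^t/2\le w(P)+\eps\|P\|$.
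This proves the reduction.

For the running time we use the fact that APSP in unweighted directed graphs takes
$n^{2.4999+o(1)}$ time~\cite[Section~7]{Uzn26a}. The proof of
Theorem~\ref{thm:rounding} shows that it suffices to find, for each pair, the
lightest single passage in $H$. Fix a trial and a stage $s$. Take its hub paths and
two copies of $V$. Attach the edges that enter hub paths to the first copy, attach
the edges that leave them to the second copy, and ignore all weights. In the
resulting unweighted graph, the distance from the first copy of $v_i$ to the second
copy of $v_j$ is
\[
 \min_k\big(\lceil Mx_{ik}\rceil+\lceil Mx_{kj}\rceil\big)+2h_sM+2,
\]
where $k$ ranges over the hubs for which the passage exists.
By~\eqref{eq:passage}, this determines the lightest passage of the stage. There are
polylogarithmically many such graphs, each with $\tO(n)$ vertices when $\eps$ is
constant. The total time is $\tO(n^\omega)+n^{2.4999+o(1)}=n^{2.4999+o(1)}$.

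\end{document}
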